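\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fz}{f_{\mathbf{z},\sigma}}

\title{A Short Proof of the Error Bounds for Learning through\\ Empirical Gain Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the main theorem of Feng and Wu on empirical gain maximization (EGM), a family of robust regression schemes that includes Tukey regression and truncated least squares. The theorem bounds the $L^2$ error of the estimator with exponential confidence when the response has only a moment of order $1+\epsilon$. We observe that a single random variable controls both the bias of the gain and the contribution of large responses to its variance. This yields an exponential moment bound that is linear in the squared error, and Markov's inequality on a finite cover completes the proof. No ratio inequality, implicit equation, or population maximizer is needed. The argument covers every $\epsilon>0$ and both classes of mean-calibrated gain functions. A few additional lines improve the convergence rates.
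\end{abstract}

\section{Introduction, Motivation, and Preliminaries}

This paper deals with the estimation of a regression function from a response that has few moments, possibly not even a variance. Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ consist of independent copies of $(X,Y)$. The target is the conditional mean $f^\star(x)=\E(Y|X=x)$. A few large responses can spoil a least squares fit, so the square loss is often replaced by a criterion that is nearly quadratic up to a scale $\sigma$ and flattens beyond it. Feng and Wu \cite{FW21} brought many such criteria into one framework and proved a distribution-free error bound for them. Our purpose is to prove that bound more simply.

\subsection{Problem Formulation}

Given a hypothesis space $\cH$ and a gain function $p_\sigma$, an EGM estimator is any
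\begin{align}\label{EGM}
\fz\in\arg\max_{f\in\cH}\frac1n\sum_{i=1}^n p_\sigma(y_i-f(x_i)).
\end{align}
The following two classes of gain functions come from \cite{FW21}.

\begin{definition}\label{def:gain}
Let $p_\sigma(t)=\psi(t^2/\sigma^2)$ with $\psi:\mathbb R_+\to\mathbb R_+$. We call $p_\sigma$ \emph{strongly mean-calibrated} when
\begin{enumerate}
\item[(1)] the map $t\mapsto\psi(t^2)$ has Lipschitz constant $L_1$ on $\mathbb R$; and
\item[(2)] on $[0,1)$, $\psi$ has a derivative with Lipschitz constant $L_2$, and $c_0:=-\psi'(0)>0$.
\end{enumerate}
If $\psi'$ is moreover constant on $[0,1)$, we call $p_\sigma$ \emph{exactly mean-calibrated}.
\end{definition}

Gain functions in \cite{FW21} are also unimodal and integrable. We will not use these properties.

\subsection{Motivating Scenarios and Earlier Analyses}

The choices $\psi(u)=(1-u)_+^3$, $\psi(u)=(1+u)^{-1}$, and $\psi(u)=e^{-u/2}$ are strongly mean-calibrated. They give Tukey regression, Geman-McClure regression, and maximum correntropy, respectively. The choice $\psi(u)=(1-u)_+$ is exactly mean-calibrated and gives truncated least squares.

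Comparison with least squares at a diverging scale was used for minimum error entropy in \cite{HFWZ13} and for correntropy in \cite{FHSYS15}. It was extended to $(1+\epsilon)$-moment conditions in \cite{FW20,FW22}. The result considered here is \cite[Theorem 7]{FW21}, together with its version for exactly mean-calibrated gains, \cite[Theorem 9]{FW21}. Its proof, like that of its Huber counterpart \cite[Theorem 3]{FW22}, combines a comparison theorem, a variance estimate, and a ratio probability inequality. We know of no simpler earlier proof of the full statement. Related studies treat other settings, such as bounded conditional moments \cite{F21}, regularized Huber regression \cite{FW25}, and Huber regression with neural networks \cite{DLX25}.

\subsection{Objectives and Contributions}

Our objective is a proof from first principles that gives up nothing in the statement. The contributions are the following.
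\begin{itemize}
\item Theorems 7 and 9 of \cite{FW21} are proved by one argument. Its only probabilistic tools are Markov's inequality and a union bound.
\item All the regimes of $\epsilon$ in those theorems are traced to one scalar inequality, \eqref{key} below, whose proof takes two lines.
\item As by-products, the approximation error receives the explicit factor $3$, the condition on the scale relaxes to $\sigma\ge1$, and a small modification gives faster rates.
\end{itemize}

\subsection{Roadmap and Notation}

Section~\ref{sec:first} explains the idea and its sources. Section~\ref{sec:sober} states the theorem, Section~\ref{sec:further} sharpens it, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix, where Sections~\ref{app:lemmas} and \ref{app:main} contain the entire proof of the main theorem.

We write $\|\cdot\|_{2,\rho}$ for the $L^2$ norm under the law of $X$, and
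\[
\cE(f):=\|f-f^\star\|_{2,\rho}^2 .
\]
The bounded continuous functions on $\mathcal X$, with the supremum norm, form the space $\mathcal C(\mathcal X)$. Results of \cite{FW21,FW22} are numbered as in the arXiv versions.

\section{A First Look at the Argument}\label{sec:first}

This section is informal and is not used in the proofs. Rescale the gain to $h=\sigma^2p_\sigma/c_0$, so that $h(t)\approx h(0)-t^2$ for $|t|\ll\sigma$. Let $\xi=h(Y-f(X))-h(Y-g(X))$ be the advantage of $f$ over a reference function $g$.

\subsection{Ratio Inequalities vs.\ Exponential Moments}

The proof in \cite{FW21} takes $g=f^\star$. It estimates $\E\xi$ by truncating $Y$, and for $\epsilon>1$ it bounds $\E\xi^2$ by a multiple of $\cE(f)^{(\epsilon-1)/(\epsilon+1)}$. This fractional power shapes the remaining steps. Bernstein's inequality is converted into a ratio inequality whose exponent depends on $\epsilon$. The ratio is made uniform over $\cH$, an implicit equation is solved by \cite[Lemma 7.2]{CZ07}, and Young's inequality removes the ratio again. Finally, an error decomposition through the population maximizer of the gain leads back to $\cE(\fz)$.

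All of these steps can be skipped once one has a single $\lambda>0$ such that, for all $f,g\in\cH$,
\begin{align}\label{idea}
\frac1\lambda\log\E e^{\lambda\xi}\le\frac32\cE(g)-\frac12\cE(f)+\text{a bias term}.
\end{align}
Indeed, \eqref{idea} says that a function whose error is much larger than that of $g$ is exponentially unlikely to beat $g$ on the sample, whereas $\fz$ always does at least as well as $g$.

\subsection{When Variance Meets Bias}

Let $W=|Y|+M$, where $M$ bounds the hypotheses, and let $\theta$ and $\beta$ be the exponents defined in \eqref{exponents} below. The variable $\xi$ differs from its least squares analogue by a multiple of $R=W^{1+\epsilon}/\sigma^\theta$ at most. This is the bias. Also, $\xi^2$ is at most a multiple of $\min\{W,\sigma\}^2(f-g)^2$. The difficulty is that $W$ may be large exactly where $f$ and $g$ differ. It is resolved by the pointwise inequality
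\begin{align}\label{key}
\min\{W,\sigma\}^2\le\sigma^\beta(1+R).
\end{align}
Take $\lambda$ to be a small multiple of $\sigma^{-\beta}$. Then the term $1$ contributes a small multiple of $(f-g)^2$ to $\lambda\xi^2$, which the curvature of the square loss absorbs. The term $R$ only adds to the bias that is already present. Hence \eqref{idea} follows from $e^u\le1+u+u^2$ for $|u|\le1$.

The passage from an exponential moment to an error bound is classical; see Zhang \cite{Z06}. Inequality \eqref{idea} is akin to the central condition with slack of van Erven et al.\ \cite{EGMRW15}, who also relate such conditions to Bernstein conditions. For heavy tails, bounding an exponential pointwise by an integrable expression is the device of Catoni \cite{C12} and Audibert and Catoni \cite{AC11}. It is combined with covers in \cite{ZZ18,CJLX21}, for estimators built on a logarithmic truncation. The two Lipschitz estimates behind the factor $\min\{W,\sigma\}$ already appear in \cite{FW21}. Our contribution is to use \eqref{key} to reach \eqref{idea} directly for EGM.

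\section{A Sober Look at the Error Bounds}\label{sec:sober}

We now state the result and check that it contains the bounds of \cite{FW21}.

\subsection{Distribution-Free Learning with EGM}

The hypotheses are those of \cite{FW21}. Let $\mathcal N(\cH,\eta)$ be the least number of supremum norm balls of radius $\eta$, centered in $\cH$, that cover $\cH$.

\begin{assumption}\label{ass:capacity}
$\cH\subset\mathcal C(\mathcal X)$, and for some $c,q>0$ one has $\log\mathcal N(\cH,\eta)\le c\eta^{-q}$ for all $\eta>0$.
\end{assumption}

\begin{assumption}\label{ass:moment}
The function $f^\star$ is bounded, and $\E|Y|^{1+\epsilon}<\infty$ for some $\epsilon>0$.
\end{assumption}

Assumption~\ref{ass:capacity} makes $\cH$ uniformly bounded. Fix $M\ge1$ with $\|f\|_\infty\le M$ for all $f\in\cH\cup\{f^\star\}$, and put
\[
\mu=\E(|Y|+M)^{1+\epsilon},\qquad K=2+\frac{L_1+2L_2}{c_0}.
\]
The bound involves two exponents,
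\begin{align}\label{exponents}
\theta=\begin{cases}\epsilon,&\text{if $p_\sigma$ is exactly mean-calibrated},\\ \min\{\epsilon,2\},&\text{otherwise},\end{cases}
\qquad
\beta=\max\Big\{1,\frac{2\theta}{1+\epsilon}\Big\}.
\end{align}
An exactly mean-calibrated gain may also be treated as a strongly mean-calibrated one, with $\theta=\min\{\epsilon,2\}$. Let $f_\cH$ minimize $\cE$ over $\cH$. Any fixed element of $\cH$ may replace $f_\cH$ below, so it does not matter whether the minimum is attained.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:capacity} and \ref{ass:moment} hold, that $p_\sigma$ is strongly mean-calibrated, and that $\sigma\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every solution of \eqref{EGM} satisfies
\[
\|\fz-f^\star\|_{2,\rho}^2\le3\|f_\cH-f^\star\|_{2,\rho}^2+C\log(2/\delta)\,\Psi,
\qquad
\Psi=\frac1{\sigma^\theta}+\Big(\frac{\sigma^{q+\beta}}n\Big)^{\frac1{q+1}},
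\]
where $C$ depends only on $K$, $M$, $\mu$, and $c$.
\end{theorem}

Equating the two terms of $\Psi$ gives the rates.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, suppose that $f^\star\in\cH$ and take $\sigma=n^\vartheta$ with $\vartheta=1/(\theta(q+1)+q+\beta)$. Then $\cE(\fz)\le2C\log(2/\delta)\,n^{-\theta\vartheta}$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Case Studies and Comparisons}

Table~\ref{tab:cases} evaluates the exponents. When $\beta=1$, the second term of $\Psi$ equals $\sigma/n^{1/(q+1)}$. Thus $\Psi$ is exactly the function $\Psi_1$ of \cite[Theorem 7]{FW21} in the first four rows, and exactly the function $\Psi_2$ of \cite[Theorem 9]{FW21} in the last two. Those theorems assume $\sigma>\max\{2M,1\}$, so Theorem~\ref{thm:main} contains both.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Mean-Calibration}&\textbf{Moment Index}&$\theta$&$\beta$\\ \midrule
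Strong&$0<\epsilon\le1$&$\epsilon$&$1$\\
Strong&$1<\epsilon<2$&$\epsilon$&$2\epsilon/(1+\epsilon)$\\
Strong&$2\le\epsilon<3$&$2$&$4/(1+\epsilon)$\\
Strong&$\epsilon\ge3$&$2$&$1$\\ \midrule
Exact&$0<\epsilon\le1$&$\epsilon$&$1$\\
Exact&$\epsilon>1$&$\epsilon$&$2\epsilon/(1+\epsilon)$\\ \bottomrule
\end{tabular}
\caption{The Six Regimes of \cite{FW21} as Instances of Theorem~\ref{thm:main}}\label{tab:cases}
\end{table}

We add three remarks.
\begin{itemize}
\item First, Corollary~\ref{cor:rates} agrees with \cite[Corollaries 8 and 10]{FW21}, up to one apparent misprint. In the third row of the table, $\vartheta=(1+\epsilon)/((2+3q)(1+\epsilon)+4)$. The arXiv text has $\epsilon$ in place of the final $4$, which does not balance the two terms of $\Psi_1$.
\item Second, the calibration result \cite[Theorem 6]{FW21} comes out along the way. Taking expectations in the second inequality of \eqref{pointwise} with $g=f^\star$ gives, for measurable $f$ with $\|f\|_\infty\le M$,
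\[
\Big|\sigma^2\,\E\big[p_\sigma(Y-f^\star(X))-p_\sigma(Y-f(X))\big]-c_0\cE(f)\Big|\le2c_0KM\mu\,\sigma^{-\theta}.
\]
\item Third, the gain enters the proof only through Lemma~\ref{lem:slope}. The negative Huber loss, for which $h'(t)=-2\operatorname{sign}(t)\min\{|t|,\sigma\}$, satisfies the conclusion of that lemma with $K=2$ and $\theta=\epsilon$. So the same argument proves \cite[Theorem 3]{FW22}.
\end{itemize}

\section{Further Insights and Perspectives}\label{sec:further}

The factor $\sigma^q$ in $\Psi$ arises at one point. When $\fz$ is moved to a center of the cover, every observation is charged the largest possible slope of $h$, which has order $\sigma$. Charging each observation its own slope removes this factor.

\begin{theorem}\label{thm:sharper}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every solution of \eqref{EGM} satisfies
\[
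\cE(\fz)\le3\cE(f_\cH)+C'\left[\frac1{\sigma^\theta}+\Big(\frac{\sigma^\beta}n\Big)^{\frac1{q+1}}+\frac{\sigma^\beta\log(2/\delta)}n\right],
\]
where $C'$ depends only on $K$, $M$, $\mu$, and $c$.
\end{theorem}

If $f^\star\in\cH$, the choice $\sigma=n^{1/(\theta(q+1)+\beta)}$ now gives the rate $n^{-\theta/(\theta(q+1)+\beta)}$. This is faster than the rate in Corollary~\ref{cor:rates} for all $\epsilon,q>0$. For example, when $\epsilon=q=1$, the rate $n^{-1/4}$ becomes $n^{-1/3}$. We do not claim that these rates are minimax optimal.

\section{Conclusion}\label{sec:conclusion}

The distribution-free error bounds for EGM follow from one exponential moment estimate and one union bound. The estimate is available because the contribution of large responses to the variance is dominated, observation by observation, by the quantity that already bounds the bias. This treats all moment indices and both calibration classes together, and it shows where the original rates can be improved.

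\appendix
\section*{Appendix: Lemmas and Collected Proofs}
\addtocounter{section}{1}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. We write $h=\sigma^2p_\sigma/c_0$. Replacing $p_\sigma$ by $h$ does not change the solutions of \eqref{EGM}.

\subsection{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:slope}
The function $h$ is Lipschitz, and for almost every $t$,
\[
|h'(t)|\le K\min\{|t|,\sigma\},\qquad |h'(t)+2t|\le K|t|^{1+\theta}\sigma^{-\theta}.
\]
\end{lemma}

\begin{proof}
By Definition~\ref{def:gain}(1), $h$ has Lipschitz constant $L_1\sigma/c_0$, which gives both bounds for almost every $t$ with $|t|\ge\sigma$. For $|t|<\sigma$, both follow from
\[
|h'(t)+2t|=\frac{2|t|}{c_0}\big|\psi'(t^2/\sigma^2)-\psi'(0)\big|\le\frac{2L_2}{c_0}\,|t|\Big(\frac{|t|}\sigma\Big)^\theta .
\]
The last inequality holds by Definition~\ref{def:gain}(2) if $\theta\le2$. If $\theta>2$, the gain is exactly mean-calibrated and the left side is zero.
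\end{proof}

\begin{lemma}\label{lem:moment}
Let $f,g$ be measurable and bounded by $M$. Set $\xi=h(Y-f(X))-h(Y-g(X))$ and $\lambda=1/(4K^2M\sigma^\beta)$. Then
\[
\frac1\lambda\log\E e^{\lambda\xi}\le\frac32\cE(g)-\frac12\cE(f)+\frac{3KM\mu}{\sigma^\theta}.
\]
\end{lemma}

\begin{proof}
Write $f,g$ for $f(X),g(X)$, and put
\[
W=|Y|+M,\qquad S=\min\{W,\sigma\},\qquad R=W^{1+\epsilon}\sigma^{-\theta},\qquad D=(Y-g)^2-(Y-f)^2.
\]
Then $\E R=\mu\sigma^{-\theta}$. The variable $D=(f-g)(2Y-f-g)$ is integrable, and conditioning on $X$ gives $\E D=\cE(g)-\cE(f)$.

Integrate the two bounds of Lemma~\ref{lem:slope} between $Y-g$ and $Y-f$. This interval lies in $[-W,W]$ and has length $|f-g|\le2M$. Since $W\ge1$ and $\theta\le\epsilon$, we obtain, for every value of $(X,Y)$,
\begin{align}\label{pointwise}
|\xi|\le KS|f-g|,\qquad|\xi-D|\le2KMR.
\end{align}
Next, $S^2\le\sigma^\beta(1+R)$, which is \eqref{key}. Indeed,
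\begin{align*}
S^2&\le\sigma^{1-\epsilon}W^{1+\epsilon}=\sigma R&&\text{if $\epsilon\le1$, as then $\theta=\epsilon$};\\
S^2&\le W^2=(\sigma^\theta R)^{\frac2{1+\epsilon}}\le\sigma^{\frac{2\theta}{1+\epsilon}}(1+R)&&\text{if $\epsilon>1$}.
\end{align*}
The first bound in \eqref{pointwise} therefore gives $\lambda|\xi|\le2\lambda KM\sigma\le1$ and
\[
\lambda\xi^2\le\frac{(1+R)(f-g)^2}{4M}\le\frac14(f-g)^2+MR.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, and $\log v\le v-1$ for $v>0$, it follows that
\[
\frac1\lambda\log\E e^{\lambda\xi}\le\E\big[\xi+\lambda\xi^2\big]\le\cE(g)-\cE(f)+\frac14\|f-g\|_{2,\rho}^2+(2K+1)M\,\E R.
\]
To conclude, use $\|f-g\|_{2,\rho}^2\le2\cE(f)+2\cE(g)$ and $K\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Step 1: the cover.} Fix $\eta>0$, and let $f_1,\dots,f_N\in\cH$ be the centers of an $\eta$-cover of $\cH$, with $N=\mathcal N(\cH,\eta)$. Define
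\[
A(f)=\frac1n\sum_{i=1}^n\big[h(y_i-f(x_i))-h(y_i-f_\cH(x_i))\big].
\]
By independence, $\E e^{\lambda nA(f_j)}=(\E e^{\lambda\xi})^n$, where $\xi$ is as in Lemma~\ref{lem:moment} with $f=f_j$ and $g=f_\cH$. By Markov's inequality, $e^{\lambda nA(f_j)}$ exceeds $N/\delta$ times its mean with probability at most $\delta/N$. Hence, with probability at least $1-\delta$,
\begin{align}\label{event}
A(f_j)\le\frac32\cE(f_\cH)-\frac12\cE(f_j)+\frac{3KM\mu}{\sigma^\theta}+\frac{\log(N/\delta)}{\lambda n}\qquad\text{for all }j.
\end{align}

\medskip
\noindent\textbf{Step 2: the estimator.} Suppose that \eqref{event} holds, and choose $j$ with $\|\fz-f_j\|_\infty\le\eta$. Maximality gives $A(\fz)\ge0$, and $h$ is $K\sigma$-Lipschitz, so $A(f_j)\ge-K\sigma\eta$. Factoring a difference of squares gives $\cE(\fz)\le\cE(f_j)+4M\eta$. Inserting both facts into \eqref{event} yields
\begin{align}\label{master}
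\cE(\fz)\le3\cE(f_\cH)+\frac{6KM\mu}{\sigma^\theta}+2K\sigma\eta+4M\eta+8K^2M\,\frac{\sigma^\beta}n\Big(c\eta^{-q}+\log\frac1\delta\Big).
\end{align}

\medskip
\noindent\textbf{Step 3: the radius.} Let $r=(\sigma^{q+\beta}/n)^{1/(q+1)}$. If $r>1$, the theorem holds because $\cE(\fz)\le4M^2$. Otherwise take $\eta=r/\sigma\le1$. Then $\sigma^\beta/n=r\eta^q$, so the last three terms of \eqref{master} sum to at most
\[
\Big(2K+4M+8K^2M\big(c+\log(1/\delta)\big)\Big)\,r .
\]
Since $\Psi=\sigma^{-\theta}+r$ and $\log(2/\delta)\ge\log2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sharper}}

Since $\cE(\fz)\le4M^2$, we may assume that $\eta:=(\sigma^\beta/n)^{1/(q+1)}\le1$. Let $S$ be as in the proof of Lemma~\ref{lem:moment}, and let $\bar S=\frac1n\sum_{i=1}^n\min\{|y_i|+M,\sigma\}$ be its sample mean. We have $\E S\le\mu$, and $e^u\le1+2u$ on $[0,1]$, so $\E e^{S/\sigma}\le e^{2\mu/\sigma}$. Markov's inequality for $e^{n\bar S/\sigma}$ shows that, with probability at least $1-\delta/2$,
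\[
\bar S\le2\mu+\frac{\sigma\log(2/\delta)}n .
\]
Now repeat Steps 1 and 2 with $\delta/2$ in place of $\delta$. The first bound in \eqref{pointwise}, applied to $f_j$ and $\fz$ at each observation, gives $A(f_j)\ge-K\bar S\eta$. With probability at least $1-\delta$, the term $2K\sigma\eta$ in \eqref{master} may therefore be replaced by
\[
2K\bar S\eta\le4K\mu\eta+\frac{2K\sigma^\beta\log(2/\delta)}n .
\]
Since $\sigma^\beta\eta^{-q}/n=\eta$, this is the asserted bound. \qed

\end{document}
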